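# Latent Gaussian Additive Noise Models Are Identifiable from Second-Order Changes, and This Order Is Optimal

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal representation learning from general environments seeks latent variables and their directed acyclic graph (DAG) without knowing which mechanisms change. Under nonparametric mixing, existing guarantees assume that the derivatives of the latent log-density, up to some order, change in linearly independent ways. Order two is known to yield the moral graph, and Ng et al. (2025) use order three to obtain the DAG of a Gaussian additive noise model. We determine how far this result can be improved. Order two already identifies the DAG, and identifies each variable up to a rescaling and an additive function of its surrounding parents, provided that the mechanism changes are nonlinear. Under the same proviso, order one does not identify even the skeleton. For general additive noise, no order suffices: every Markov equivalence class can be fitted in its entirety by environments with sufficient changes of all orders, using noise arbitrarily close to Gaussian.

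## 1 Introduction

Causal representation learning (CRL) asks when hidden causal variables, and the graph that connects them, are determined by measurements that mix those variables. Data from several environments can make this possible. The most demanding version of the problem has a nonparametric mixing function and *general environments*, in which interventions may be soft, may affect many nodes, and have unknown targets.

Progress on this version has come from differentiating the latent log-density more times. Zhang et al. (2024) assume sufficient changes in the first two derivatives and recover the moral graph. Ng et al. (2025) add sufficient changes in the third derivatives and recover the DAG of additive noise models (ANMs) and heteroscedastic noise models (HNMs) with Gaussian noise. Their reasoning is that second derivatives are symmetric, whereas third derivatives distinguish sinks from other nodes. The added condition can require a number of environments cubic in the number of latent variables. They leave non-Gaussian noise to future work.

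We ask which order of sufficient changes latent ANMs actually need, and obtain three answers (Table 1).

- **Order two suffices for Gaussian noise (Theorem 1).** The third-order rank condition can be replaced by the weaker requirement that the changes of each mechanism be nonlinear. A single nonlinear environment can meet this requirement for the whole graph. The result covers every DAG, including some for which the third-order condition can never hold.
- **Order one does not (Theorem 2).** Two equally sparse models with nonlinear changes can generate the same data and have different skeletons.
- **No order suffices for general noise (Theorem 3).** The theorems of Ng et al. become false without Gaussianity, and adding higher derivatives does not repair them.

**Table 1:** Identifiability from general environments under nonparametric mixing. The last three rows concern models with nonlinear changes.

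| Work | Latent model | Order | Latent DAG |
|---|---|---|---|
| Zhang et al. (2024) | General | 2 | Moral graph identified |
| Ng et al. (2025) | Gaussian ANM or HNM | 3 | Identified |
| **Theorem 1** | Gaussian ANM | **2** | **Identified** |
| **Theorem 2** | Gaussian ANM | 1 | Skeleton can be unidentifiable |
| **Theorem 3** | ANM | Any | Whole Markov equivalence class can fit |

The proof of Theorem 1 follows an estimated sink direction as a true latent variable tends to infinity. Second-order changes force this direction to be an algebraic function of that variable, and Gaussian tails force it to have a limit. Any error in the direction then appears in the limit as a linear mechanism change. Related work is discussed in Appendix A.

## 2 Problem Setting

**Setup.** In environment $u\in\{0,\dots,m\}$, the data are generated by

$$X=g(Z),\qquad Z_i=f_i^{(u)}(Z_{\mathrm{pa}(i)})+\sigma_i^{(u)}\epsilon_i,\quad i\in[n].\tag{1}$$

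Here $g$ is a diffeomorphism from $\mathbb R^n$ onto a submanifold $\mathcal X\subseteq\mathbb R^d$, and $\mathrm{pa}(i)$ is the set of parents of $i$ in a DAG $\mathcal G$. The scales $\sigma_i^{(u)}$ are positive constants, and the $\epsilon_i$ are independent with positive densities. The ANM is *Gaussian* if every $\epsilon_i$ is standard normal. All functions and vector fields are $C^\infty$.

**Observational equivalence.** A second model of the form (1), written with hats, is *observationally equivalent* to the first if $\hat g$ also has image $\mathcal X$ and the two models give the same law of $X$ in every environment. The diffeomorphism $\hat z=\hat g^{-1}(g(z))$ then carries each latent law of the first model to that of the second.

**Notations.** The *family* of $i$ is $\mathrm{fa}(i)=\mathrm{pa}(i)\cup\{i\}$. Its *surrounding parents* $\mathrm{sur}(i)$ are those parents of $i$ that are also parents of all its children (Jin and Syrgkanis, 2023). A set $A$ is *ancestral* if it contains the parents of its members. We write $\mathcal S(A)$ for the sinks of the subgraph on $A$, and $p_A^{(u)}$ for the density of $Z_A$. Define the $\mathbb R^m$-valued maps

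$$R_A=\big(\log p_A^{(u)}-\log p_A^{(0)}\big)_{u=1}^m,\qquad F_i=\big(f_i^{(u)}-f_i^{(0)}\big)_{u=1}^m.$$

Residuals and precisions are denoted by $\rho_i^{(u)}=z_i-f_i^{(u)}(z_{\mathrm{pa}(i)})$ and $\omega_i^{(u)}=(\sigma_i^{(u)})^{-2}$. We put $a_i=(\omega_i^{(0)}-\omega_i^{(u)})_{u=1}^m$, so that $a_i=\partial_i^2R_A$ for $i\in\mathcal S(A)$ in a Gaussian ANM. A vector field $Y=\sum_jY^j\partial_j$ acts on functions by differentiation.

The *profile* of a DAG is the lexicographically smallest sequence $(|\mathrm{pa}(i_n)|,\dots,|\mathrm{pa}(i_1)|)$ over its causal orders $i_1,\dots,i_n$. We use it to compare sparsity.

## 3 CRL with Latent Gaussian Additive Noise Models

We first describe sinks in a way that does not depend on coordinates (Section 3.1). We then give the identifiability result (Section 3.2) and the matching lower bound (Section 3.3).

### 3.1 Vector Fields of Sink Nodes

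For a vector field $Y$ on $\mathbb R^A$, let

$$D^{(u)}Y=\sum_{j\in A}\partial_jY^j+Y\log p_A^{(u)}.$$

This is the divergence of $Y$ with respect to $p_A^{(u)}$. It is characterized by $\mathbb E^{(u)}[Y\phi]=-\mathbb E^{(u)}[\phi\,D^{(u)}Y]$ for compactly supported $\phi$, so it is unchanged by a change of coordinates.

Call $Y$ *sink-like* if, in every environment,

- **(S1)** $Y(D^{(u)}Y)$ is constant, and
- **(S2)** $\mathbb E^{(u)}\exp\{\delta(D^{(u)}Y)^2\}<\infty$ for some $\delta>0$.

**Lemma 1.** *In a Gaussian ANM, $\partial_s$ is sink-like for every ancestral set $A$ and every $s\in\mathcal S(A)$.*

Indeed, $D^{(u)}\partial_s=-\omega_s^{(u)}\rho_s^{(u)}$ is Gaussian and has constant derivative in $z_s$. Property (S1) is the coordinate-free form of the sink criterion of Rolland et al. (2022).

### 3.2 Identifiability Theory

Let $I_k(A)$ be the set of multi-indices $\beta$ with $1\le|\beta|\le k$ whose support lies in $\mathrm{fa}(i)$ for some $i\in A$. All other derivatives of $R_A$ of these orders vanish, by the Markov factorization.

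**Assumption 1** (Sufficient changes of order $k$). For every ancestral set $A$, the vectors $\partial^\beta R_A(z)$, $\beta\in I_k(A)$, are linearly independent for a dense set of $z\in\mathbb R^A$.

For $k=2$, this is Assumption 1 of Ng et al. (2025) under their faithfulness hypothesis, except that we need it only on a dense set.

**Assumption 2** (Nonlinear changes). For every node $i$ with parents, a vector field $v$ on an open subset of $\mathbb R^{\mathrm{pa}(i)}$ that satisfies $v(vF_i)=0$ is identically zero.

In words, no open region of parent values is filled by curves along which all the changes $f_i^{(u)}-f_i^{(0)}$ are affine. For a node with one parent, the curve $F_i$ must have no straight or constant piece. The condition is checked one node at a time and does not involve the variances.

**Theorem 1** (Identifiability from second-order changes). *Consider a Gaussian ANM that satisfies Assumption 1 with $k=2$ and Assumption 2. Take any observationally equivalent Gaussian ANM such that either*

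*(a) it also satisfies Assumption 2, or*

*(b) its DAG has a profile lexicographically no larger than that of $\mathcal G$.*

*Then, after a permutation of the nodes:*

1. *(Identifiability of the DAG)* $\hat{\mathcal G}=\mathcal G$.
2. *(Identifiability of the variables)* $\hat Z_i=\lambda_iZ_i+h_i(Z_{\mathrm{sur}(i)})$ *for constants $\lambda_i\ne0$ and functions $h_i$.*

*Conversely, every choice of $\lambda_i\neq0$ and $h_i$ gives an observationally equivalent Gaussian ANM satisfying (a) and (b).*

Case (a) is identifiability within the class of models with nonlinear changes, and uses no sparsity constraint. Case (b) shows that selecting a model of smallest profile also works. By the converse, the remaining indeterminacy is exact.

The proof, in Appendix B, removes sinks one at a time, as Ng et al. do. Its main ingredient is a converse to Lemma 1.

**Proposition 1** (Sink-like fields). *Consider a Gaussian ANM that satisfies Assumption 1 with $k=2$ and Assumption 2. For every ancestral set $A$, each sink-like field on $\mathbb R^A$ equals $\sum_{s\in\mathcal S(A)}c_s\partial_s$ for constants $c_s$.*

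Ng et al. use their third-order assumption for one purpose, which is to show that a true non-sink cannot depend on an estimated sink. Proposition 1 gives this conclusion without it.

**Example 1** (One nonlinear environment). Take linear Gaussian environments, including environment $0$, that satisfy Assumption 1 with $k=2$. These exist for every DAG (Appendix C). Add one environment in which each mechanism with parents has a positive definite Hessian. Then Assumption 2 holds, and the DAG is identified.

To see this, note that the affine coordinates of $F_i$ have an injective linear part. Otherwise some constant $v\neq0$ would satisfy $vf_i^{(u)}=\kappa$ in all linear environments. The operator $\sum_jv^j\partial_j\partial_i+\kappa\partial_i^2$ would then annihilate their log-densities on an ancestral set with sink $i$, contradicting Assumption 1. Hence $v(vF_i)=0$ forces $v(v^j)=0$ for all $j$, and the added environment then forces $v=0$.

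**Number of environments.** Let $E$ be the number of edges in the moral graph and $T$ its number of triangles. Ng et al. report a requirement of $3n+3E+T-2|\mathcal S([n])|+1$ environments. Our assumptions hold generically with the $2n+E+1$ environments that Zhang et al. use for the moral graph alone.

**Proposition 2.** *Let the mechanisms of a Gaussian ANM be polynomials of a fixed degree at least two, and let $m\ge2n+E$. For every DAG and almost all coefficients and variances, Assumption 1 with $k=2$ and Assumption 2 hold.*

The proof is in Appendix C. When $m=2n+E$, the first two derivatives of $R_{[n]}$ already span $\mathbb R^m$ on a dense set. There, no third derivative is linearly independent of them.

**Discussion of assumptions.** With the variables indexed in causal order, the third-order assumption of Ng et al. for ANMs implies Assumption 2. Suppose that $v(vF_i)=0$, and let $\kappa$ be the common value of $v(vf_i^{(u)})$ at a point. On an ancestral set with sink $i$, the operator

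$$\sum_{j,k}v^jv^k\partial_j\partial_k\partial_i+\sum_jv(v^j)\,\partial_j\partial_i+\kappa\,\partial_i^2$$

annihilates every log-density at that point. All these derivatives occur in their assumption, so $v=0$.

The converse fails, and for some graphs their assumption cannot hold at all. In the diamond $1\to2\to4$, $1\to3\to4$, the set $\{1,2,3\}$ is a triangle of the moral graph. Their assumption therefore asks $\partial_1\partial_2\partial_3\log p^{(u)}$ to vary with $u$, but this derivative is identically zero. Theorem 1 applies to the diamond by Proposition 2.

The next example shows that the nonlinearity must lie in the changes, and that additivity of the noise matters.

**Example 2.** Let $(U_1,U_2)$ be bivariate Gaussian with generic parameters in six environments. All four models below satisfy Assumption 1 with $k=2$. For a source this is a statement about one Gaussian marginal, and for both nodes together the condition is invariant under diffeomorphisms.

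- The variables $Z=(U_1,U_2+U_1^2)$ and $\hat Z=(U_1+U_2^2,U_2)$ define equivalent Gaussian ANMs with different sources. The child's mechanism is nonlinear in every environment, but its changes are linear.
- The variables $Z=(U_1,e^{U_1}U_2)$ and $\hat Z=(e^{U_2}U_1,U_2)$ define equivalent Gaussian HNMs with different sources. The changes of the child's mean have the form $e^{y}(\theta y+\mu)$ with $\theta,\mu\in\mathbb R^5$ linearly independent, so Assumption 2 holds.

Thus Assumption 2 cannot replace the third-order condition in the HNM theorem of Ng et al.

### 3.3 Non-Identifiability under First-Order Changes

**Theorem 2** (Order one is insufficient). *There are two observationally equivalent Gaussian ANMs on five nodes that both satisfy Assumption 2 and, at every point, Assumption 1 with $k=1$. Their DAGs have the same profile, but their skeletons are not isomorphic, and neither are their moral graphs.*

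The construction is in Appendix D. No procedure can be correct on both models, so the order in Theorem 1 is optimal.

## 4 CRL with Latent Non-Gaussian Additive Noise Models

One might hope to handle other noise distributions by assuming sufficient changes of a higher order. The following result rules this out for general additive noise.

**Theorem 3** (No order is sufficient). *Fix a DAG $\mathcal G$, an order $k\ge2$ and $\eta>0$. There are densities $p^{(0)},\dots,p^{(m)}$ on $\mathbb R^n$ such that, for every DAG $\mathcal G'$ Markov equivalent to $\mathcal G$:*

1. *They form an ANM (1) with DAG $\mathcal G'$.*
2. *This ANM satisfies Assumption 2 and, at every point, Assumption 1 of order $k$.*
3. *Each noise density is analytic, log-concave, and within total variation distance $\eta$ of a Gaussian.*

*With countably many environments, these statements hold for all $k$ at once.*

The proof is in Appendix E. The obstruction is present even if $Z$ is observed directly.

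**Example 3.** For the chain $1\to2\to3$ and the fork $1\leftarrow2\to3$, the densities in Theorem 3 are faithful in every environment. With $k=3$, both models satisfy Assumptions 1, 2 and 3 of Ng et al., yet their DAGs are not isomorphic. Both of their theorems therefore fail if Gaussianity is dropped.

## 5 Conclusion

For Gaussian ANMs with nonlinear changes, the least order of sufficient changes that guarantees identification of the latent DAG is two. For general additive noise there is no such order.

These are population results for smooth models, and the optimality concerns the order of derivatives rather than the number of environments. Assumption 2 cannot be dropped, but we do not claim that every model violating it is unidentifiable. Two questions remain open: classifying those models, and finding a nonlinearity condition under which order two suffices for HNMs.

# Appendices

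## A Extended Discussion of Related Works

**Causal representation learning.** Our setting and the form of Assumption 1 come from Zhang et al. (2024) and Ng et al. (2025). Jin and Syrgkanis (2023) showed that mixing with surrounding parents is intrinsic under soft interventions, and the converse in Theorem 1 is the ANM version of their observation.

Other results restrict the problem in different ways. Buchholz et al. (2023) assume linear Gaussian mechanisms and single-node interventions, and Liu et al. (2024) assume polynomial mechanisms. Recent guarantees with logarithmically many environments use linear mixing (Lee et al., 2026) or paired samples of the same unit (Cao et al., 2026). Theorem 2 uses the familiar rotational symmetry of Gaussians with changing means (Khemakhem et al., 2020).

**Causal discovery with observed variables.** Gaussian ANMs with nonlinear mechanisms are identifiable when the variables are observed (Hoyer et al., 2009; Peters et al., 2014; Rolland et al., 2022). Theorem 1(a) is a latent counterpart, with nonlinear changes in place of nonlinear mechanisms. Montagna (2025) identifies graphs from two auxiliary environments, again with observed variables.

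**Reversible additive noise models.** Zhang and Hyvärinen (2009) listed the exceptional bivariate ANMs that can be reversed, including cases with generalized logistic noise. Theorem 3 builds on this phenomenon, on the neutrality of the Dirichlet distribution (Connor and Mosimann, 1969), and on the gluing of consistent clique marginals (Dawid and Lauritzen, 1993). Its contribution is that such models can pass sufficient change conditions of every order, for every Markov equivalence class.

## B Proof of Theorem 1

The proof uses Lemma 2 and Proposition 1, which are proved in Appendices B.1 and B.2.

*Proof.* Number the nodes of $\hat{\mathcal G}$ in a causal order that attains its profile. We process $l=n,\dots,1$, renumbering the true nodes as we go. At the start of step $l$:

- $[l]$ is ancestral in $\mathcal G$, and $l+1,\dots,n$ is the end of a causal order of $\mathcal G$;
- $z_{[l]}$ and $\hat z_{[l]}$ are related by a diffeomorphism;
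- each node $i>l$ has the same number of parents in both graphs.

These statements hold for $l=n$.

**The estimated sink.** Let $Y=\partial/\partial\hat z_l$ on $\mathbb R^{[l]}$. It is sink-like by Lemma 1 and coordinate invariance. By Proposition 1, $Y=\sum_{s\in H}c_s\partial_s$ for a nonempty set $H\subseteq\mathcal S([l])$ and nonzero constants $c_s$. Computing $D^{(u)}Y$ in both coordinate systems gives

$$\hat\omega_l^{(u)}\hat\rho_l^{(u)}=\sum_{s\in H}c_s\,\omega_s^{(u)}\rho_s^{(u)}.\tag{2}$$

Put $N=\bigcup_{s\in H}\mathrm{fa}(s)$. The vectors $\partial_j(YR_{[l]})=\sum_{s\in H}c_s\partial_j\partial_sR_{[l]}$ vanish for $j\notin N$. For $j\in N$ they involve disjoint nonempty subsets of $I_2([l])$, so they are independent on a dense set. On that set, the differentials of the coordinates of $YR_{[l]}$ span $\{dz_j:j\in N\}$. But $YR_{[l]}$ is a function of $\hat z_{\widehat{\mathrm{fa}}(l)}$. By continuity, at every point,

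$$\operatorname{span}\{dz_j:j\in N\}\subseteq\operatorname{span}\{d\hat z_j:j\in\widehat{\mathrm{fa}}(l)\}.\tag{3}$$

We claim that $|H|=1$ and that (3) is an equality.

**Case (a).** Let $s\in H$. By (2), $\hat F_l=(\hat\rho_l^{(0)}-\hat\rho_l^{(u)})_u$ is affine in $z_s$. Lemma 2, applied to the estimated model, gives $\partial_s\hat z_{\widehat{\mathrm{pa}}(l)}=0$, and hence $\partial_s\hat F_l=0$. By (2), this means that $\omega_s^{(u)}/\hat\omega_l^{(u)}$ does not depend on $u$. Thus every $a_s$ with $s\in H$ is a multiple of $\hat a_l$. These vectors are independent by Assumption 1, so $H=\{s\}$.

Now let $j\in[l]\setminus\mathrm{fa}(s)$. By (2), $\partial_j\hat\rho_l^{(u)}=0$ for all $u$. Therefore $\partial_j\hat F_l=0$, and Lemma 2 gives $\partial_j\hat z_{\widehat{\mathrm{pa}}(l)}=0$. Since $\hat z_l=\hat\rho_l^{(0)}+\hat f_l^{(0)}$, also $\partial_j\hat z_l=0$. This is the reverse inclusion in (3).

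**Case (b).** Any $s\in H$ can be placed at position $l$ in a causal order of $\mathcal G$ that ends with $l+1,\dots,n$. Comparing profiles gives $|\widehat{\mathrm{fa}}(l)|\le|\mathrm{fa}(s)|$. Then (3) is an equality and $N=\mathrm{fa}(s)$. A sink cannot belong to the family of another sink, so $H=\{s\}$.

**Completing the step.** Renumber $s$ as $l$, so that $\partial/\partial\hat z_l=c_l\,\partial/\partial z_l$. Then $z_{[l-1]}$ does not depend on $\hat z_l$, and $\hat z_{[l-1]}$ does not depend on $z_l$. They are therefore mutually inverse smooth functions of each other. Equality in (3) shows that $l$ has equally many parents in both graphs, so the induction continues.

**The graph and the variables.** We have shown that $\hat z_l=z_l/c_l+h_l(z_{[l-1]})$ and

$$\operatorname{span}\{dz_j:j\in\mathrm{fa}(l)\}=\operatorname{span}\{d\hat z_j:j\in\widehat{\mathrm{fa}}(l)\}\qquad\text{for all }l.$$

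Each $d\hat z_j$ has a nonzero $dz_j$ coefficient, so $\widehat{\mathrm{fa}}(l)\subseteq\mathrm{fa}(l)$. The two sets have equal size, which proves statement 1. The same identity shows that $\hat z_j$ depends only on coordinates in

$$\bigcap_{l:\,j\in\mathrm{fa}(l)}\mathrm{fa}(l)=\{j\}\cup\mathrm{sur}(j).$$

This proves statement 2.

**The converse.** Define $\hat Z$ by statement 2. If $j\in\mathrm{pa}(i)$, then $\mathrm{sur}(j)\subseteq\mathrm{pa}(i)$. Hence $z_{\mathrm{pa}(i)}\mapsto\hat z_{\mathrm{pa}(i)}$ is a triangular diffeomorphism, and

$$\hat Z_i=(\lambda_if_i^{(u)}+h_i)+\lambda_i\sigma_i^{(u)}\epsilon_i$$

is a Gaussian ANM with DAG $\mathcal G$. Its changes are $\lambda_iF_i$ in new parent coordinates, so Assumption 2 holds. Composing $g$ with $\hat z\mapsto z$ gives observational equivalence. ∎

### B.1 Nonlinear Changes in the Presence of Other Variables

**Lemma 2.** *Suppose that Assumption 2 holds. Let $\Pi$ be a submersion from an open subset of a Euclidean space to $\mathbb R^{\mathrm{pa}(i)}$. If a vector field $V$ satisfies $V(V(F_i\circ\Pi))=0$, then $V\Pi=0$.*

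*Proof.* There is nothing to prove if $i$ has no parents. Suppose that $V\Pi(x_0)\ne0$. Choose a disc $\Sigma$ of dimension $|\mathrm{pa}(i)|-1$ through $x_0$ such that $d\Pi$ maps $T_{x_0}\Sigma\oplus\mathbb RV(x_0)$ isomorphically onto $\mathbb R^{\mathrm{pa}(i)}$. Flowing $\Sigma$ along $V$ gives a submanifold tangent to $V$. Near $x_0$, the map $\Pi$ takes this submanifold diffeomorphically onto an open set. The image $v$ of $V$ is nonzero and satisfies $v(vF_i)=0$, a contradiction. ∎

### B.2 Proof of Proposition 1

*Proof.* Fix $A$ and a sink-like field $Y$. We enlarge a set $S\subseteq A$ one node at a time, keeping $A\setminus S$ ancestral and maintaining three properties:

1. $Y^j=0$ whenever $j$ is a parent of a node in $S$.
2. No component of $Y$ depends on $z_S$.
3. $Y(Y^i)=0$ for $i\in S$.

They are vacuous for $S=\emptyset$. For $S=A$, the first two give the proposition.

Suppose they hold for some $S\ne A$. Put $A'=A\setminus S$, choose $s\in\mathcal S(A')$, and write

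$$t=z_s,\qquad x=z_{A'\setminus\{s\}},\qquad P=\mathrm{pa}(s).$$

We prove the three properties for $S\cup\{s\}$.

**Step 1: Removing the nodes in $S$.** By property 2, $V=\sum_{j\in A'}Y^j\partial_j$ is a vector field on $\mathbb R^{A'}$. By property 1, $Y\rho_i^{(u)}=Y^i$ for $i\in S$. Together with properties 2 and 3, this gives

$$D^{(u)}Y=D^{(u)}V-\sum_{i\in S}\omega_i^{(u)}Y^i\rho_i^{(u)},\tag{4}$$

$$Y(D^{(u)}Y)=V(D^{(u)}V)-\sum_{i\in S}\omega_i^{(u)}(Y^i)^2.\tag{5}$$

Equation (4) shows that $D^{(u)}V=\mathbb E^{(u)}[D^{(u)}Y\mid Z_{A'}]$. By Jensen's inequality, $V$ satisfies (S2). By (S1), the expression (5) is constant. Subtracting its value in environment $0$ gives a constant vector $b\in\mathbb R^m$ with

$$b=V(VR_{A'})+\sum_{i\in S}(Y^i)^2a_i.$$

Because $s$ is a sink of $A'$,

$$R_{A'}=\tfrac12t^2a_s+tB(x_P)+C(x)$$

for some maps $B$ and $C$. Subscripts on $B$ and $C$ will denote partial derivatives.

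Let $S_0=S\cap\mathcal S(A)$, and let $L$ be the set of nodes of $A'\setminus\{s\}$ with no child in $S$. By property 1, $Y^j=0$ outside $S_0\cup L\cup\{s\}$. If $s\notin\mathcal S(A)$, then $Y^s=0$ as well, and all terms involving $Y^s$ below are absent. Expanding,

$$VR_{A'}=\sum_{j\in L}Y^j(tB_j+C_j)+Y^s(ta_s+B),\tag{6}$$

$$\begin{aligned}b={}&\sum_{i\in S_0}(Y^i)^2a_i+\sum_{j,k\in L}Y^jY^k(tB_{jk}+C_{jk})\\&+\sum_{j\in L}\big[Y(Y^j)(tB_j+C_j)+2Y^sY^jB_j\big]\\&+Y(Y^s)(ta_s+B)+(Y^s)^2a_s.\end{aligned}\tag{7}$$

**Step 2: The components of $Y$ are algebraic in $t$.** Form a matrix $J(x,t)$ with two groups of columns.

- The first group consists of $a_i$ for $i\in S_0$, and of $tB_{jk}+C_{jk}$ for pairs $j\le k$ in $L$ that lie in a common family of $A$.
- The second group consists of $tB_j+C_j$ for $j\in L$ and of $B_j$ for $j\in L\cap P$. If $s\in\mathcal S(A)$, it also contains $ta_s+B$ and $a_s$.

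Every term of (7) is zero or a multiple of a column. We have $\partial_jR_{A'}=\partial_jR_A$ whenever $j\in A'$ has no child in $S$. Hence the columns are derivatives $\partial^\beta R_A$ for distinct $\beta\in I_2(A)$. By Assumption 1, $\Delta=\det(J^\top J)$ is nonzero on a dense set.

The square of each component that may be nonzero is the coefficient of a column in (7). Solving (7) by the normal equations therefore gives

$$(Y^j)^2=N_j(x,t)/\Delta(x,t)\qquad\text{wherever }\Delta\ne0,$$

where $N_j$ and $\Delta$ are polynomials in $t$ with coefficients smooth in $x$. For the other components, set $N_j=0$.

The degrees in $t$ are lower semicontinuous in $x$ and take finitely many values. So there is a dense open set $\Omega$ of values of $x$ on which these degrees are locally constant and $\Delta(x,\cdot)\not\equiv0$.

Fix $x_0\in\Omega$ and put $\tau=1/t$. For $x$ near $x_0$, either $Y^j$ vanishes identically, or $(Y^j)^2=\tau^{d_j}q_j(x,\tau)$ for small $\tau\neq0$. Here $d_j\in\mathbb Z$, and $q_j$ is smooth near $(x_0,0)$, rational in $\tau$, and nonzero there. A square is nonnegative for both signs of $\tau$, so $d_j=2\nu_j$ is even and $q_j>0$. By continuity, for $x$ in a small ball and small $\tau>0$,

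$$Y^j=\pm\,\tau^{\nu_j}\sqrt{q_j(x,\tau)}\tag{8}$$

with a fixed sign. All limits below are taken as $t\to+\infty$.

For $x\in\Omega$, the columns of $J(x,t)$ are independent for all but finitely many $t$. The second group spans a space $U_x$ that does not depend on $t$. A basis of $U_x$ consists of the $C_j$ with $j\in L$, the $B_j$ with $j\in L\cap P$, and $a_s$ and $B$ if $s\in\mathcal S(A)$. Modulo this space, (7) reads

$$b\equiv\sum_{i\in S_0}(Y^i)^2a_i+\sum_{j,k\in L}Y^jY^k(tB_{jk}+C_{jk})\pmod{U_x}.\tag{9}$$

**Step 3: The components of $Y$ are bounded.** Fix $M>\max_u\omega_s^{(u)}/2$. The conditional density of $t$ given $x$ is at least a positive multiple of $e^{-Mt^2}$. By (S2) for $V$ and Fubini's theorem, there is $\delta>0$ such that, for almost every $x$ and all $u$,

$$\int\exp\{\delta(D^{(u)}V)^2-Mt^2\}\,dt<\infty.$$

Coordinate $u$ of $VR_{A'}$ is $D^{(u)}V-D^{(0)}V$, so it satisfies the same condition with $\delta/4$ in place of $\delta$. For $x\in\Omega$, it also has a convergent Laurent expansion in $1/t$, by (6) and (8). A leading term of order $t^2$ or higher would make the integral diverge. Hence $VR_{A'}=O(t)$ for almost every $x\in\Omega$.

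Fix such an $x$. In the basis of $U_x$, the coefficients of $B_j$ and $a_s$ in (6) are $tY^j$ and $tY^s$. Thus $Y^j=O(1)$ for $j\in P\cup\{s\}$.

Now choose $t_0$ with $\Delta(x,t_0)\ne0$. Since $B_{jk}=0$ unless $j,k\in P$, replacing $tB_{jk}$ by $t_0B_{jk}$ changes the right side of (9) by $O(t)$. The first group of columns of $J(x,t_0)$ is independent modulo $U_x$. It follows that $(Y^j)^2=O(t)$ for all $j\in S_0\cup L$. The exponents $\nu_j$ are integers, so they are all nonnegative. They are also locally constant, so this holds throughout $\Omega$.

By (8), every component of $Y$ therefore extends smoothly in $(x,\tau)$ to $\tau=0$. Call its value there $Y_\infty^j(x)$. Since $\partial_t=-\tau^2\partial_\tau$, the $x$-derivatives of $Y^j$ converge to those of $Y^j_\infty$, and every derivative involving $t$ tends to zero.

**Step 4: The limit does not move the parents of $s$.** Write $\rho=\rho_s^{(u)}$. Then

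$$D^{(u)}V=\sum_{j\in A'}\partial_jY^j+V\log p^{(u)}_{A'\setminus\{s\}}-\omega_s^{(u)}\rho\,V\rho.$$

For fixed $x\in\Omega$, Step 3 shows that the constant (5) equals

$$-\omega_s^{(u)}\rho\,V(V\rho)+O(1).$$

Since $\rho\to\infty$, we obtain $V(V\rho_s^{(u)})\to0$ for every $u$. Taking differences between environments gives $V(VF_s)\to0$.

The field $V_\infty=\sum_{j\in L}Y_\infty^j\partial_j$ on $\Omega$ therefore satisfies $V_\infty(V_\infty F_s)=0$. Lemma 2, with $\Pi(x)=x_P$, gives $Y_\infty^j=0$ for $j\in P$. In particular, $Y^j=O(1/t)$ for these $j$.

**Step 5: Returning to finite $t$.** By Step 4, each term $tY^jY^kB_{jk}$ in (9) tends to zero. In the limit,

$$b\equiv\sum_{i\in S_0}(Y_\infty^i)^2a_i+\sum_{j,k\in L\setminus P}Y_\infty^jY_\infty^kC_{jk}\pmod{U_x}.$$

We have $B_{jk}=0$ for the pairs in this sum, and $Y_\infty^j=0$ on $P$. So $Y_\infty(x)$ satisfies (9) at every finite $t$.

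The coefficients in (9) are unique for all but finitely many $t$. By continuity, $Y^j(x,t)^2=Y_\infty^j(x)^2$ for all $t$ and all $j\in S_0\cup L$. A continuous function of $t$ with constant square is constant. Hence $Y^j$ is independent of $t$ for $j\ne s$, and it vanishes for $j\in P$. Since $\Omega$ is dense, both statements hold for every $x$.

It remains to treat $Y^s$ when $s\in\mathcal S(A)$. The first two lines on the right side of (7) are now independent of $t$, so the third line is too. For $x\in\Omega$, the vectors $a_s$ and $B$ are independent. Hence both

$$Y(Y^s)\qquad\text{and}\qquad(Y^s)^2+t\,Y(Y^s)$$

are independent of $t$. Since $(Y^s)^2\ge0$ for all $t\in\mathbb R$, we must have $Y(Y^s)=0$, and then $Y^s$ is independent of $t$. These conclusions extend to every $x$ by density. All three properties now hold for $S\cup\{s\}$. ∎

## C Proof of Proposition 2

*Proof.* Fix an ancestral set $A$. Consider two linear Gaussian ANMs that differ only in $\sigma_i$. Up to an additive constant, their log-density ratio is a nonzero multiple of $(z_i-\ell(z_{\mathrm{pa}(i)}))^2$, where $\ell$ is an arbitrary affine function. These squares span the polynomials of degree at most two in $z_{\mathrm{fa}(i)}$.

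Hence the vectors $(\partial^\beta\log p_A(0))_{\beta\in I_2(A)}$ of linear models lie in no affine hyperplane. Since $|I_2(A)|\le2n+E\le m$, some choice of linear environments makes a maximal minor of $(\partial^\beta R_A(0))_{\beta\in I_2(A)}$ nonzero.

This minor is analytic in the parameters and in $z$. For almost all parameters it is nonzero at $z=0$, and hence on a dense set. There are finitely many sets $A$, so Assumption 1 holds for almost all parameters. This is true within the linear family as well as within the polynomial family.

A node with $r$ parents has $2r+\binom r2$ first and second derivatives of $F_i$. This number is at most $m$, because the parents form a clique in the moral graph. These derivatives can be prescribed freely at $0$. By the same analyticity argument, they are independent on a dense set for almost all parameters. The identity

$$v(vF_i)=\sum_{j,k}v^jv^k\partial_j\partial_kF_i+\sum_jv(v^j)\,\partial_jF_i\tag{10}$$

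then shows that $v(vF_i)=0$ implies $v=0$. ∎

## D Proof of Theorem 2

*Proof.* With independent standard normal noises, let

$$\begin{aligned}Z_1&=\mu_1+\epsilon_1,\\Z_2&=\mu_2+q_1(Z_1)+\epsilon_2,\\Z_3&=\mu_3+q_2(Z_1)+q_3(Z_2)+\epsilon_3,\\Z_4&=\mu_4+q_3(Z_2)+\epsilon_4,\\Z_5&=\mu_5+q_4(Z_1)+\epsilon_5.\end{aligned}$$

In environment $0$, take $\mu=0$ and $q_j(y)=y^2$. Five further environments each increase one $\mu_i$ by one. Eight more each add $y$ or $y^2$ to one $q_j$.

Put $\hat Z_3=Z_3+Z_4$ and $\hat Z_4=Z_3-Z_4$, and keep the other variables. The noises $\epsilon_3\pm\epsilon_4$ are independent Gaussians, so this is an observationally equivalent Gaussian ANM.

Both DAGs contain the edges $1\to2$, $1\to3$, $2\to3$ and $1\to5$. The remaining edge is $2\to4$ in $\mathcal G$ and $1\to4$ in $\hat{\mathcal G}$. Both profiles are $(1,1,2,1,0)$. Each moral graph equals the skeleton, and the two skeletons have maximum degrees three and four.

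In either model and for each ancestral set $A$, the log-density ratios of the five mean shifts span the baseline residuals of the nodes in $A$, up to constants. These residuals have a triangular Jacobian with unit diagonal. So Assumption 1 holds everywhere with $k=1$.

In either model and for each parent $j$ of $i$, the coordinates of $F_i$ include nonzero multiples of $z_j$ and $z_j^2$. The equations $v(vz_j)=0$ and $v(v(z_j^2))=0$ give $2(v^j)^2=0$. So Assumption 2 holds. ∎

## E Proof of Theorem 3

We use the following consequence of the characterization of essential graphs (Andersson et al., 1997, Theorem 4.1). The nodes can be partitioned into *chain components* such that, for every $\mathcal G'$ Markov equivalent to $\mathcal G$ and every node $i$ in a component $\chi$:

- the parents of $i$ outside $\chi$ form a set $W_\chi$ that depends only on $\chi$;
- the set $K_i=\mathrm{fa}_{\mathcal G'}(i)\cap\chi$ is a clique, meaning a set of pairwise adjacent nodes.

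*Proof.* **Construction.** Fix $\alpha>0$. For $i\in\chi$, put

$$y_i=\kappa_iz_i+q_i(z_{W_\chi}),$$

where $\kappa_i>0$ and $q_i$ is a polynomial of degree at most two. Let $\theta$ collect all these parameters. For a subset $K$ of a component, define

$$\Lambda_K=\log\Big(1+\sum_{j\in K}e^{y_j}\Big),\qquad\varphi_K=\frac{\Gamma((|K|+1)\alpha)}{\Gamma(\alpha)^{|K|+1}}\exp\Big\{\alpha\sum_{j\in K}y_j-(|K|+1)\alpha\Lambda_K\Big\}.$$

In particular, $\varphi_\emptyset=1$. With $c=|K_i|$ and $\varepsilon=y_i-\Lambda_{K_i\setminus\{i\}}$, direct substitution gives

$$\frac{\varphi_{K_i}}{\varphi_{K_i\setminus\{i\}}}=\frac{\Gamma((c+1)\alpha)}{\Gamma(\alpha)\Gamma(c\alpha)}\cdot\frac{e^{\alpha\varepsilon}}{(1+e^\varepsilon)^{(c+1)\alpha}}.\tag{11}$$

This is the density of the logit of a $\mathrm{Beta}(\alpha,c\alpha)$ variable. Therefore

$$p^\theta=\prod_{i=1}^n\kappa_i\,\frac{\varphi_{K_i}}{\varphi_{K_i\setminus\{i\}}}$$

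is an ANM with DAG $\mathcal G'$, noise density (11), and

$$f_i=(\Lambda_{K_i\setminus\{i\}}-q_i)/\kappa_i,\qquad\sigma_i=1/\kappa_i.$$

Up to a constant, the logarithm of (11) is $\alpha$ times a fixed strictly concave function with a nondegenerate maximum. By Laplace's method, its total variation distance from a Gaussian tends to zero as $\alpha\to\infty$. Taking $\alpha$ large gives statement 3.

**The density does not depend on $\mathcal G'$.** By Möbius inversion, write $\log\varphi_K=\sum_{\emptyset\ne K'\subseteq K}\psi_{K'}$. Then

$$\log p^\theta=\sum_i\log\kappa_i+\sum_i\ \sum_{i\in K'\subseteq K_i}\psi_{K'}.$$

The sets $K'$ in this sum are the nonempty cliques within components. Each occurs exactly once, with $i$ its last node in a causal order of $\mathcal G'$. These cliques are the same throughout the equivalence class. This proves statement 1 for any choice of environments $p^{(u)}=p^{\theta_u}$.

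**A coefficient formula.** Fix a point $z$ and a polynomial $Q$ without constant term. Restrict to affine shifts $q_j=\log\zeta_j+\gamma_j\cdot z_{W_\chi}$. For nonempty $K\subseteq\chi$, the quantity $Q(\partial)\Lambda_K(z)$ extends analytically to $\zeta$ near $0$. Expanding the logarithm, its coefficient of $\prod_{j\in K}\zeta_j$ is

$$(-1)^{|K|-1}(|K|-1)!\;Q(\xi)\,e^{\xi\cdot z},\tag{12}$$

where $\xi$ is the coefficient vector of the linear form $\sum_{j\in K}(\kappa_jz_j+\gamma_j\cdot z_{W_\chi})$. As the parameters vary, $\xi$ ranges over an open subset of $\mathbb R^{K\cup W_\chi}$.

**Sufficient changes.** Fix $\mathcal G'$, a set $A$ ancestral in $\mathcal G'$, and $z\in\mathbb R^A$. We claim that, as $\theta$ varies, the vectors $(\partial^\beta\log p_A^\theta(z))_{\beta\in I_k(A)}$ lie in no affine hyperplane.

Suppose that $Q(\partial)\log p_A^\theta(z)$ is independent of $\theta$, where the monomials of $Q$ are indexed by $I_k(A)$. Up to a term that does not depend on $z$,

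$$\alpha^{-1}\log p_A^\theta=\sum_{l\in A}\big[y_l-(|K_l|+1)\Lambda_{K_l}+|K_l|\Lambda_{K_l\setminus\{l\}}\big].$$

The terms $Q(\partial)y_l$ do not depend on $\zeta$. Choose $K_i$ maximal under inclusion among the sets $K_l$, $l\in A$. These sets are distinct, because $l$ is the last node of $K_l$. So only $\Lambda_{K_i}$ contributes to the coefficient of $\prod_{j\in K_i}\zeta_j$, and it occurs exactly once.

By (12), $Q$ vanishes on an open subset of $\mathbb R^{\mathrm{fa}(i)}$. It therefore has no monomial supported in $\mathrm{fa}(i)$. Every family in $A$ is contained in a family of this kind, so $Q=0$. This proves the claim.

**Nonlinear changes.** For a node $i$ with parents, the vectors of first and second derivatives of $f_i$ at a point also lie in no affine hyperplane. If $K_i\ne\{i\}$, this follows in the same way from (12) with $K=K_i\setminus\{i\}$, since $K\cup W_\chi=\mathrm{pa}(i)$. If $K_i=\{i\}$, then $f_i$ is an arbitrary quadratic polynomial.

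**Choice of environments.** Draw $\theta_0,\theta_1,\dots$ independently from a density. Apply Lemma 3 below to the two preceding paragraphs, for every $\mathcal G'$, $A$, $i$ and $k$. Almost surely, for each $k$, a finite initial segment of the environments has two properties. It satisfies Assumption 1 of order $k$ at every point, and the first and second derivatives of each $F_i$ are independent at every point. The second property gives Assumption 2 by (10). This proves statement 2 and the final assertion. ∎

For the chain in Example 3, there is a single component and $W_\chi=\emptyset$. The mechanisms are strictly increasing, so every pair of variables is dependent. The derivatives $\partial_1\partial_2\log p^\theta$ and $\partial_2\partial_3\log p^\theta$ are nonzero, so adjacent variables remain dependent given the third. Hence $p^\theta$ is faithful.

### E.1 Finitely Many Environments Suffice at Every Point

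The following dimension count is a variant of an argument of Sontag (2002).

**Lemma 3.** *Let $w:\mathbb R^n\times\Theta\to\mathbb R^r$ be real analytic, where $\Theta$ is a connected open subset of a Euclidean space. Suppose that, for every $z$, the set $w(z,\Theta)$ lies in no affine hyperplane. If $m\ge n+r$, then for almost every $(\theta_0,\dots,\theta_m)$, the vectors $w(z,\theta_u)-w(z,\theta_0)$ span $\mathbb R^r$ at every $z$.*

*Proof.* Let $x=(z,c_0,c)$, where $(c_0,c)$ is a unit vector in $\mathbb R^{1+r}$. These points form a manifold of dimension $n+r$. Put $\phi(x,\theta)=c_0+c\cdot w(z,\theta)$. The conclusion fails exactly when some $x$ satisfies $\phi(x,\theta_u)=0$ for all $u$.

For each $x$, the analytic function $\phi(x,\cdot)$ is not identically zero, so each of its zeros has finite order. Every zero $(x,\theta)$ therefore lies in one of the countably many hypersurfaces

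$$\{\partial_\theta^\gamma\phi=0,\ \nabla_\theta\partial_\theta^\gamma\phi\ne0\}.$$

Each such equation is regular in $\theta$, and different environments use different variables $\theta_u$. The failing tuples $(x,\theta_0,\dots,\theta_m)$ are thus covered by countably many submanifolds of codimension $m+1>n+r$. These have dimension less than that of $\Theta^{m+1}$, so their projections to $\Theta^{m+1}$ have measure zero. ∎
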